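\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\def\sF{\mathcal{F}}
\def\Real{\mathbb{R}}
\def\Id{\mathbf{I}}
\def\g{\gamma}
\def\e{\epsilon}
\def\a{\alpha}

\title{\LARGE \bf Regularized stochastic quasi-Newton methods for convex
problems: a short proof of convergence and rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yousefian, Nedi\'c, and Shanbhag proposed a cyclic regularized stochastic
quasi-Newton method for convex problems that lack strong convexity. Their main
theorem states that, for every initial stepsize, the objective values converge
to the optimal value almost surely, and in mean at the rate
$\mathcal{O}(k^{-1/5})$. We give a short proof based on one pathwise descent
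inequality. Their two general convergence theorems follow from it in a few
lines each, and so does the rate for all stepsizes that the original argument
covers. That argument does not reach small initial stepsizes. We settle this
case with an elementary covering argument, which completes the proof of the
theorem as stated.
\end{abstract}

\section{Introduction}
This paper concerns the stochastic convex program
\begin{equation}\label{eqn:problem}
\min_{x\in\Real^n} f(x):=\EXP{F(x,\xi)},
\end{equation}
where $\xi$ is a random vector and only sampled gradients $\nabla F(x,\xi)$ are
available. The standard example is the training of a classifier under a convex
loss, with $\xi$ an input/output pair drawn from the data.

Stochastic approximation~\cite{RM} moves along a negative sampled gradient.
Stochastic quasi-Newton (SQN) methods first multiply this gradient by a matrix
built from curvature estimates. They were analyzed for strongly convex
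objectives in~\cite{RES,BHNS} and for nonconvex ones in~\cite{WMGL}. For merely
convex $f$, Yousefian, Nedi\'c, and Shanbhag~\cite{YNS} introduced a cyclic
regularized method, which adds to $f$ a term $\frac{\mu_k}{2}\|x\|^2$ with
$\mu_k\to0$. They gave conditions for almost sure convergence and for
convergence in mean, and derived from these a rate of $\mathcal{O}(k^{-1/5})$.
Their later paper~\cite{YNS2} follows the same plan for a limited memory method.
Decaying regularization without a quasi-Newton matrix is studied in~\cite{KWD}.

\noindent{\bf Motivation:} The analysis in~\cite{YNS} passes through the secant
equation, the minimizers of the regularized problems, a two-sided gradient
inequality, a lemma of Polyak, and two lemmas that verify twelve conditions on
the parameters. Most of this is unnecessary. Moreover, the rate is stated for
every initial stepsize $\g_0>0$, but the argument applies only when
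$\g_0>0.859\ldots$ (see Remark~\ref{rem:gap}). A lower bound of the same kind is
an explicit hypothesis in~\cite[Theorem~2.3]{KWD}. We know of no earlier proof
of the full statement.

\noindent{\bf Contributions:} We prove Theorems 1--3 of~\cite{YNS}, keeping
their numbering.

(i) We carry out the descent step in the metric of the quasi-Newton matrix and
compare directly with a solution of~\eqref{eqn:problem}. This gives one
inequality (Lemma~\ref{lem:step}), and none of the steps listed above is needed.
The general theorems follow at once, the first under fewer hypotheses and the
second with the same constant. So does the rate for $\g_0\ge0.22$. This part
alone replaces the convergence analysis of~\cite{YNS}.

(ii) We use the same inequality along each sample path to obtain the rate for
the remaining $\g_0$. This part has no counterpart in~\cite{YNS}.

Several ingredients are borrowed. The error function $v_k$, the eigenvalue
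bounds, and the form of recursion~\eqref{eqn:rec} come from~\cite{YNS,YNS2}, as
does the induction in Theorem~\ref{thm:mean}, a version of Chung's
lemma~\cite{Chung}. The supermartingale in Theorem~\ref{thm:as} is the device of
Robbins and Siegmund~\cite{RS}, also used in~\cite{RES}. In part (ii),
inequality~\eqref{eqn:unroll} is Lindley's recursion~\cite{Lindley}. Finite nets
of directions are a known tool for descent curves and their
generalizations~\cite{DDDL,DDD}, and our induction on colors resembles the proof
of Brown's lemma~\cite{Brown}.

Section~\ref{sec:alg} describes the method. Sections~\ref{sec:conv}
and~\ref{sec:small} contain parts (i) and (ii), and Section~\ref{sec:conc}
concludes.

\noindent{\bf Notation:} The norm is Euclidean, $A\preceq B$ means that $B-A$ is
positive semidefinite, and a.s.\ stands for almost surely. Intervals of indices
contain only integers. We use two results from probability~\cite{Williams}: a
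nonnegative supermartingale converges a.s.\ to a finite limit, and square
integrable martingale differences $m_k$ satisfy Doob's inequality
\[
\mathsf{E}\Big[\sup_{\ell\ge j}\Big(\sum_{k=j}^{\ell}m_k\Big)^2\Big]
\le4\sum_{k\ge j}\EXP{m_k^2}.
\]

\section{Outline of the algorithm}\label{sec:alg}
We work in the setting of~\cite{YNS}.

\begin{assumption}\label{as:f}
(a) $F(\cdot,\xi)$ is convex and differentiable for every $\xi$.
(b) $\nabla f$ is Lipschitz on $\Real^n$ with constant $L$.
(c) Problem~\eqref{eqn:problem} has a solution $x^*$, with value $f^*$.
\end{assumption}

\begin{assumption}\label{as:noise}
(a) The samples $\xi_k$ are independent copies of $\xi$.
(b) For all $x$, we have $\EXP{\nabla F(x,\xi)}=\nabla f(x)$ and
$\EXP{\|\nabla F(x,\xi)-\nabla f(x)\|^2}\le\nu^2$.
\end{assumption}

The point $x_0$ is either fixed, or square integrable and independent of the
samples. Let $\sF_k$ be the $\sigma$-field generated by
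$x_0,\xi_0,\dots,\xi_{k-1}$. Fix $\rho\in(0,1)$ and a symmetric matrix
$B_0\succeq\rho\mu_0\Id$. With $H_k:=B_k^{-1}+\delta_k\Id$, the method is
\begin{equation}\label{eqn:alg}\tag{CR-SQN}
x_{k+1}:=x_k-\g_kH_k\big(\nabla F(x_k,\xi_k)+\mu_kx_k\big).
\end{equation}
For odd $k$ it sets $B_{k+1}:=B_k$, and for even $k$ it sets
\begin{equation}\label{eqn:B}
B_{k+1}:=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}
+\frac{y_ky_k^T}{s_k^Ty_k}+\rho\mu_k\Id,
\end{equation}
where $s_k:=x_{k+1}-x_k$ and
\[
y_k:=\nabla F(x_{k+1},\xi_k)-\nabla F(x_k,\xi_k)+(1-\rho)\mu_ks_k.
\]
The case $s_k=0$ is excluded by assumption in~\cite{YNS}. We allow it, and omit
the two fractions when it occurs.

Throughout, Assumptions~\ref{as:f} and~\ref{as:noise} hold, and
$\g_k,\delta_k,\mu_k$ are positive deterministic numbers with
\begin{equation}\label{eqn:standing}
\mu_k\le\mu_{k-1},\qquad\delta_k\mu_{k-1}\le1\qquad\text{for }k\ge1.
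\end{equation}
The hypotheses of each theorem in~\cite{YNS} include~\eqref{eqn:standing}. They
also require $\mu_k$ to change only at every second step, which we do not need.
The next lemma is all that we use about the matrices.

\begin{lemma}\label{lem:H}[Eigenvalue bounds]
For $k\ge1$, the matrix $H_k$ is well defined, symmetric, and
$\sF_k$-measurable, and
\[
\delta_k\Id\preceq H_k\preceq h_k\Id,\qquad h_k:=2/(\rho\mu_k).
\]
\end{lemma}
\begin{proof}
Suppose $B_k\succeq\rho\mu_k\Id$. If $k$ is even and $s_k\ne0$, the first two
terms of~\eqref{eqn:B} form a positive semidefinite matrix by the
Cauchy--Schwarz inequality. So does the third, since convexity gives
$s_k^Ty_k\ge(1-\rho)\mu_k\|s_k\|^2>0$. Thus
$B_{k+1}\succeq\rho\mu_{k+1}\Id$, which is immediate in the other cases.
Induction and $\delta_k\le1/\mu_k$ give the bounds. Symmetry and measurability
are clear from the update.
\end{proof}

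\section{Convergence analysis}\label{sec:conv}
Subtracting a constant from $F$, we take $f^*=0$ in all definitions and proofs.
Let $f_k(x):=f(x)+\frac{\mu_k}{2}\|x\|^2$ and
\begin{gather*}
v_k:=f_k(x_k),\qquad g_k:=\nabla f_k(x_k),\\
w_k:=\nabla F(x_k,\xi_k)-\nabla f(x_k),\\
p_k:=\frac{\|g_k\|^2}{2\mu_k}+\frac{\mu_k}{2}\|x^*\|^2.
\end{gather*}
Then $0\le f(x_k)\le v_k$ and $x_{k+1}=x_k-\g_kH_k(g_k+w_k)$. By induction every
$x_k$ is square integrable, so $v_k$ and $p_k$ are integrable. Also let
\begin{gather*}
\a_k:=\g_k\delta_k\mu_k,\qquad\tau_k:=(L+\mu_0)\g_kh_k,\\
\beta_k:=\frac{\|x^*\|^2}{2}\a_k\mu_k
+\frac{2(L+\mu_0)\nu^2}{\rho^2}\,\frac{\g_k^2}{\mu_k^2}.
\end{gather*}
In each theorem below $\g_k/\mu_k\to0$. We may therefore fix $K\ge1$ such that
$\a_k\le\tau_k\le1$ for all $k\ge K$.

\begin{lemma}\label{lem:step}[Descent inequality]
For $k\ge K$, we have $v_k\le p_k$ and
\begin{equation}\label{eqn:path}
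v_{k+1}\le f_k(x_{k+1})\le v_k-\a_kp_k+m_k+c_k,
\end{equation}
where
\begin{align*}
m_k&:=-(1-\tau_k)\g_k\,g_k^TH_kw_k,\\
c_k&:=\tfrac12\a_k\mu_k\|x^*\|^2+\tfrac12\tau_k\g_kh_k\|w_k\|^2.
\end{align*}
Moreover, $\EXP{m_k\mid\sF_k}=0$ and $\EXP{c_k\mid\sF_k}\le\beta_k$, so
\begin{equation}\label{eqn:rec}
\EXP{v_{k+1}\mid\sF_k}\le(1-\a_k)v_k+\beta_k.
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $k$ where it is clear. Since $f_k$ is $\mu$-strongly convex,
\[
v-f_k(x^*)\le g^T(x-x^*)-\frac\mu2\|x-x^*\|^2\le\frac{\|g\|^2}{2\mu},
\]
which says that $v\le p$. Since $\nabla f_k$ is $(L+\mu_0)$-Lipschitz and
$H^2\preceq hH$,
\begin{align*}
&f_k(x_{k+1})-v\\
&\quad\le-\g g^TH(g+w)+\tfrac12\tau\g\,(g+w)^TH(g+w)\\
&\quad=-\g(1-\tfrac\tau2)\,g^THg+m+\tfrac12\tau\g\,w^THw\\
&\quad\le-\tfrac12\g\delta\|g\|^2+m+\tfrac12\tau\g h\|w\|^2.
\end{align*}
The last line equals $-\a p+m+c$. The remaining claims follow from
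$\mu_{k+1}\le\mu_k$, $\EXP{w\mid\sF_k}=0$, and
$\EXP{\|w\|^2\mid\sF_k}\le\nu^2$.
\end{proof}

Besides~\eqref{eqn:standing}, almost sure convergence needs only conditions
(d)--(f) of~\cite[Assumption~3]{YNS}.

\begin{assumption}\label{as:as}[Parameters for a.s.\ convergence]
$\sum_k\a_k=\infty$, $\sum_k(\g_k/\mu_k)^2<\infty$, and
$\sum_k\a_k\mu_k<\infty$.
\end{assumption}

\begin{theorem}\label{thm:as}[Almost sure convergence]
Under Assumption~\ref{as:as}, $f(x_k)\to f^*$ a.s.
\end{theorem}
\begin{proof}
We have $\sum_k\beta_k<\infty$, so by~\eqref{eqn:rec},
\[
v_k+\sum_{i=K}^{k-1}\a_iv_i+\sum_{i\ge k}\beta_i,\qquad k\ge K,
\]
is a nonnegative supermartingale. Hence, a.s., $\sum_i\a_iv_i$ is finite and
$v_k$ converges. The limit is $0$ because $\sum_i\a_i=\infty$.
\end{proof}

For convergence in mean we keep conditions (a), (d), and (e)
of~\cite[Assumption~4]{YNS}.

\begin{assumption}\label{as:mean}[Parameters for convergence in mean]
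The sequence $t_k:=\g_k/(\mu_k^3\delta_k)$ tends to $0$. There are
$\mathcal{B}>0$ and $\lambda\in(0,1)$ such that, for all large $k$, we have
$\delta_k\mu_k^4\le\mathcal{B}\g_k$ and
\begin{equation}\label{eqn:slow}
t_{k-1}\le(1+\lambda\a_k)t_k.
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:mean}[Convergence in mean]
Under Assumption~\ref{as:mean}, if $K$ is large enough, then
\[
\EXP{f(x_{k+1})}-f^*\le\theta\,\frac{\g_k}{\mu_k^3\delta_k}
\qquad\text{for all }k\ge K,
\]
where $\theta:=\max\{\EXP{v_{K+1}}/t_K,\ \mathcal{B}_1/(1-\lambda)\}$ and
$\mathcal{B}_1:=\frac12\mathcal{B}\|x^*\|^2+2(L+\mu_0)\nu^2/\rho^2$.
\end{theorem}
\begin{proof}
We have $\g_k/\mu_k\le\mu_0t_k\to0$. Since $\a_kt_k=\g_k^2/\mu_k^2$, we also
have $\beta_k\le\mathcal{B}_1\a_kt_k$ for large $k$. The bound
$\EXP{v_{k+1}}\le\theta t_k$ holds at $k=K$. By~\eqref{eqn:rec}
and~\eqref{eqn:slow}, it passes from $k-1$ to $k$:
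\[
\EXP{v_{k+1}}\le\big((1-\a_k)(1+\lambda\a_k)+(1-\lambda)\a_k\big)\theta t_k,
\]
and the factor in front of $\theta t_k$ equals $1-\lambda\a_k^2$.
\end{proof}

We now come to the main theorem. The statement in~\cite{YNS} is the case
$\delta_0=\mu_0=0.9$.

\begin{theorem}\label{thm:rate}[Rate of convergence]
Let $\g_0,\delta_0,\mu_0>0$ with $\delta_0\mu_0\le1$, and let
\[
\g_k=\frac{\g_0}{(k+1)^{4/5}},\quad\delta_k=\delta_0,\quad
\mu_k=\frac{\mu_0}{(\lfloor k/2\rfloor+1)^{1/5}}.
\]
Then the iterates of~\eqref{eqn:alg} satisfy
\begin{itemize}
\item[(a)] $f(x_k)\to f^*$ a.s.;
\item[(b)] $\EXP{f(x_k)}-f^*=\mathcal{O}(k^{-1/5})$.
\end{itemize}
\end{theorem}
\begin{proof}
Here $k\a_k\to\kappa:=2^{1/5}\g_0\delta_0\mu_0$, while $\a_k\mu_k$,
$(\g_k/\mu_k)^2$, and $\beta_k$ are $\mathcal{O}(k^{-6/5})$.
Theorem~\ref{thm:as} gives (a).

If $\kappa>1/5$, take $\lambda\in(1/(5\kappa),1)$ and replace $t_k$ by
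$k^{-1/5}$. Then~\eqref{eqn:slow} holds for large $k$, and
$\beta_k=\mathcal{O}(\a_kt_k)$. These are the only properties of $t_k$ used in
the preceding induction, so (b) follows. The case $\kappa\le1/5$ is proved in
Section~\ref{sec:small}.
\end{proof}

\begin{remark}\label{rem:gap}[Range of the original proof]
In~\cite{YNS}, part (b) is deduced from Theorem~\ref{thm:mean} through Lemma~5
of that paper. The proof of that lemma needs the decay exponents of
$\g_k,\delta_k,\mu_k$ to sum to less than one, and here their sum equals one.
For odd $k$, condition~\eqref{eqn:slow} of Assumption~\ref{as:mean} reads
\[
(1+1/k)^{4/5}\le1+\lambda\kappa/(k+1),
\]
which forces $\kappa>4/5$. For $\delta_0=\mu_0=0.9$ this means
$\g_0>0.859\ldots$, whereas $\kappa>1/5$ means $\g_0>0.214\ldots$. When
$\kappa<1/5$, recursion~\eqref{eqn:rec} alone cannot give (b), because
$\prod_{i=K}^k(1-\a_i)$ has order $k^{-\kappa}$. The initial stepsizes reported
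in the experiments of~\cite{YNS} lie in this last range.
\end{remark}

\section{Small initial stepsizes}\label{sec:small}
In this section the parameters are those of Theorem~\ref{thm:rate}, with any
$\g_0>0$. Recursion~\eqref{eqn:rec} discards the gain that comes from lowering
$\mu_k$. To keep this gain, we return to~\eqref{eqn:path} and define, for
$j,k\ge K$,
\begin{gather*}
u_k:=f_{k-1}(x_k)\ge v_k,\qquad\zeta_k:=m_k+c_k,\\
N_j:=\sup_{j\le s\le\ell}\ \sum_{i=s}^{\ell-1}\zeta_i\ \ge0.
\end{gather*}
The variable $N_j$ bounds the effect of all errors after time $j$. Indeed, let
$j\le k\le\ell$, and suppose that $u_{i+1}\le a_iu_i+\zeta_i$ with $a_i\in[0,1]$
for all $i\in[k,\ell)$. Then
\begin{equation}\label{eqn:unroll}
u_\ell-u_k\prod_{i=k}^{\ell-1}a_i
\le\max_{k\le s\le\ell}\sum_{i=s}^{\ell-1}\zeta_i\le N_j.
\end{equation}
This follows by induction on $\ell$, since the maximum is nonnegative and so
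cannot increase when multiplied by $a_\ell$. By~\eqref{eqn:path}, the choice
$a_i=1$ is always allowed.

\begin{lemma}\label{lem:path}[Pathwise decay]
There are deterministic constants $C,\eta>0$ such that, for all $K\le j\le J$,
\[
u_J\le C\,(j/J)^{1/5+\eta}\,u_j+3N_j.
\]
\end{lemma}

The idea is that $u_k/\mu_{k-1}$ shrinks unless $f(x_k)$ is comparable to $p_k$.
In that case $f$ stays above $f(x_k)/2$ on a sizable ball around $x_k$. A much
later iterate has a smaller value, so if it lies in nearly the same direction
from $x^*$, it must be closer to $x^*$.

\begin{proof}
Fix a sample path. We may assume $u_J>3N_j$. Then~\eqref{eqn:unroll} gives
$u_\ell>2N_j$ for all $\ell\in[j,J]$. From now on, $k\le\ell$ are indices in
$[j,J]$. Put
\[
r_k:=(u_k/\mu_{k-1})^{1/2}>0,\qquad q_k:=\mu_k/\mu_{k-1}.
\]
Since $q_k$ is either $1$ or $(1+2/k)^{-1/5}$, we have $k/(k+1)\le q_k\le1$. Fix
$\e\in(0,1)$ such that $\a_i\ge2\e/i$ for all $i\ge1$. Call $k$ \emph{flat} if
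$f(x_k)>\e p_k$.

\emph{Step 1: Decay between flat indices.} We have
\begin{equation}\label{eqn:uv}
q_ku_k+(1-q_k)f(x_k)=v_k\le p_k.
\end{equation}
By Lemma~\ref{lem:step}, every $k$ satisfies
$u_{k+1}\le(1-\e/k)u_k+\zeta_k$. If $k$ is not flat, then
$(1-q_k)f(x_k)\le\e p_k/k$, and~\eqref{eqn:path} and~\eqref{eqn:uv} give the
better bound
\[
u_{k+1}\le q_ku_k-\frac{\e}{k}p_k+\zeta_k
\le q_k\Big(1-\frac{\e}{k}\Big)u_k+\zeta_k.
\]
Apply~\eqref{eqn:unroll} to these two recursions, using $N_j<u_\ell/2$ and
\[
\prod_{i=k}^{\ell-1}\Big(1-\frac{\e}{i}\Big)\le\Big(\frac k\ell\Big)^{\e},
\qquad
\prod_{i=k}^{\ell-1}q_i=\frac{\mu_{\ell-1}}{\mu_{k-1}}\ge\frac k\ell.
\]
We obtain
\begin{itemize}
\item[(A)] $u_\ell\le2(k/\ell)^{\e}u_k$, and hence $r_\ell\le2(\ell/k)r_k$;
\item[(B)] $r_\ell\le2(k/\ell)^{\e/2}r_k$ if $[k,\ell)$ has no flat index.
\end{itemize}

\emph{Step 2: Coloring the flat indices.} Let $k$ be flat. From
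$\mu_kr_k^2=q_ku_k$, $q_k\ge1/2$, and~\eqref{eqn:uv},
\begin{equation}\label{eqn:flat}
\e\mu_kr_k^2\le\e p_k<f(x_k)\le u_k\le2\mu_kr_k^2.
\end{equation}
By $v_k\le p_k$ and the definition of $p_k$, each of $\|x_k\|$, $\|x^*\|$, and
$\|g_k\|/\mu_k$ is at most $(2p_k/\mu_k)^{1/2}\le2r_k/\sqrt\e$. With
$D:=4/\sqrt\e$ and $z_k:=(x_k-x^*)/r_k$, it follows that
\[
\|z_k\|\le D,\qquad\|\nabla f(x_k)\|\le D\mu_kr_k.
\]
Partition the ball $\{z\in\Real^n:\|z\|\le D\}$ into cells $1,\dots,M$ of
diameter at most $\sigma:=\e/(2D(D+1))$. The \emph{color} of a flat index $k$ is
the number of the cell containing $z_k$. All other indices have color $0$. Fix
an integer $b\ge2$ with $2b^{-\e}<\e/4$. We claim that
\begin{itemize}
\item[(C)] $r_\ell\le(1-\sigma)r_k$ if $k$ and $\ell$ have the same nonzero
color and $\ell\ge bk$.
\end{itemize}
Otherwise, $\bar x:=x^*+(1-\sigma)r_kz_\ell$ lies on the segment from $x^*$ to
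$x_\ell$, so $f(\bar x)\le f(x_\ell)\le u_\ell$. Also,
$\|\bar x-x_k\|\le\sigma(D+1)r_k$. Convexity and~\eqref{eqn:flat} then give
\begin{align*}
u_\ell&\ge f(x_k)-\|\nabla f(x_k)\|\,\|\bar x-x_k\|\\
&\ge\big(\e-\sigma D(D+1)\big)\mu_kr_k^2\ge\e u_k/4,
\end{align*}
which contradicts (A).

\emph{Step 3: Induction on the colors.} For $d=0,\dots,M$, we find $C_d\ge1$ and
$\eta_d\in(0,1]$, depending only on $d$ and $\e$, such that
\begin{equation}\label{eqn:ind}
r_\ell\le C_d\,(k/\ell)^{\eta_d}\,r_k
\end{equation}
whenever all colors in $[k,\ell)$ are at most $d$. The case $d=0$ is (B).

For $d\ge1$, walk from $k$ to $\ell$ as follows. From an index $i<\ell$, jump to
the first index $i'$ of color $d$ in $[bi,\ell)$, or to $i'=\ell$ if there is
none. With $A:=2b^2C_{d-1}$, every jump satisfies
\[
r_{i'}\le A\,(i/i')^{\eta_{d-1}}\,r_i.
\]
If $i'\le bi$, this follows from (A). If $i'>bi$, use (A) from $i$ to $bi$, and
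then the induction hypothesis on $[bi,i')$, where color $d$ is absent.

Every jump except the first and the last also satisfies
$r_{i'}\le(1-\sigma)r_i$, by (C). Choose $\omega\in(0,1)$ with
$A^\omega(1-\sigma)^{1-\omega}=1$. For these jumps, the weighted geometric mean
of the two bounds is $r_{i'}\le(i/i')^{\omega\eta_{d-1}}r_i$. Multiplying over
all jumps proves~\eqref{eqn:ind} with $C_d=A^2$ and $\eta_d=\omega\eta_{d-1}$.

Finally, square~\eqref{eqn:ind} with $(d,k,\ell)=(M,j,J)$. Since
$\mu_{J-1}/\mu_{j-1}\le(2j/J)^{1/5}$, the lemma holds with $C=2C_M^2$ and
$\eta=2\eta_M$. These depend only on $\e$ and $n$.
\end{proof}

We can now prove Theorem~\ref{thm:rate}(b) for every $\g_0>0$.

\begin{proof}
Taking expectations in~\eqref{eqn:path} and summing shows that
$\sum_k\a_k\EXP{p_k}<\infty$. Since $\a_kp_k\ge\frac12\g_k\delta_0\|g_k\|^2$,
\[
\EXP{m_k^2}\le\nu^2\g_k^2h_k^2\,\EXP{\|g_k\|^2}
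\le\frac{2\nu^2\g_kh_k^2}{\delta_0}\,\a_k\EXP{p_k}.
\]
Here $\g_kh_k^2=\mathcal{O}(k^{-2/5})$. As $c_k\ge0$, Doob's inequality gives
\[
\EXP{N_j}\le\sum_{k\ge j}\beta_k+4\Big(\sum_{k\ge j}\EXP{m_k^2}\Big)^{1/2}
=\mathcal{O}(j^{-1/5}).
\]
Choose an integer $R\ge2$ with $CR^{-\eta}\le1/2$, and put
$e_j:=j^{1/5}\EXP{u_j}$. Lemma~\ref{lem:path} gives
$e_{Rj}\le e_j/2+\mathcal{O}(1)$, so $e_j$ is bounded along
$j=K,RK,R^2K,\dots$. Given $k\ge K$, take such a $j$ with $j\le k<Rj$.
By~\eqref{eqn:unroll}, $f(x_\ell)\le u_\ell\le u_j+N_j$ for all $\ell\ge k$.
Therefore
\begin{equation}\label{eqn:sup}
\mathsf{E}\Big[\sup_{\ell\ge k}\big(f(x_\ell)-f^*\big)\Big]
=\mathcal{O}(k^{-1/5}),
\end{equation}
which implies (b).
\end{proof}

\section{Concluding remarks}\label{sec:conc}
The convergence theory of~\eqref{eqn:alg} follows from one descent inequality.
Its conditional expectation gives both general theorems, and gives the rate on a
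larger range of stepsizes than the original argument. Its pathwise form gives
the rate for every initial stepsize, in the stronger form~\eqref{eqn:sup}. The
constant obtained in Section~\ref{sec:small} depends on the dimension through
the number of cells and is very large, whereas the constants in
Section~\ref{sec:conv} do not involve the dimension. The BFGS formula enters
only through Lemma~\ref{lem:H}, so the results hold for any symmetric
$\sF_k$-measurable matrices with the same eigenvalue bounds.

\end{document}
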